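\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cw}{\operatorname{cw}}

\title{Proper time from Lorentz-invariant contractions of the path signature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The signature of a path in spacetime is a sequence of tensors, and a Lorentz-invariant linear readout contracts their indices in pairs with the Minkowski metric. We ask what these contractions measure. Contracting consecutive indices at level $2k$ and normalizing gives a duration $\tau_k$. We prove that for every causal path, in every dimension and with no smoothness assumption, $\tau_1\ge\tau_2\ge\tau_3\ge\cdots$. The first term is the time recorded by an inertial observer, and the limit is the proper time of the path. The twin paradox therefore splits into a chain of inequalities, one for each even level. We also determine exactly which sequences occur. Their generating functions are the genus-zero products with simple negative zeros whose critical values have modulus at least one, and all of them already occur in one space dimension. Finally, we identify the leading error term with the energy given by Larmor's formula, and we classify the index pairings that recover proper time.
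\end{abstract}

\section{Introduction}

Paths are a basic kind of data in physics and in time series analysis. The path signature \citep{chen} encodes a path as a sequence of tensors that do not depend on its parameterization, and its first few levels are widely used as features \citep{primer}. When the path is the worldline of a particle, predictions should also be independent of the inertial frame. This is the purpose of Lorentz-equivariant models \citep{lgn,scalars}.

\citet{source} bring these two subjects together. They parameterize Lorentz-equivariant tensor maps by contractions with isotropic tensors, and they use the resulting models to estimate signatures of paths in Minkowski space. In their framework, the invariant linear readouts of a signature are spanned by the ways of pairing up its indices. This lists the invariants, but it does not say what they mean or which values they can take.

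We study these questions for causal paths, that is, paths that never exceed the speed of light. The basic invariant of such a path is its proper time. The second level of the signature gives the spacetime interval between the endpoints, and the twin paradox says that this interval is at least the proper time. \emph{What do the higher levels say about the age of the traveling twin?}

\textbf{Our Contributions.}
We show that contracting consecutive indices gives upper bounds on the proper time that improve at every level and converge to it (Theorem~\ref{thm:main}). We characterize the sequences that arise in this way, and the answer does not depend on the dimension (Theorem~\ref{thm:range}). As consequences, each worldline has a Lorentz-invariant spectrum whose density is determined by its proper time (Corollary~\ref{cor:spectrum}), and Maclaurin's inequalities have a sharp strengthening for a classical family of entire functions (Corollary~\ref{cor:maclaurin}). We compute the leading error term (Theorem~\ref{thm:rate}). In Section~\ref{sec:general} we determine which other pairings recover proper time, and we show that monotonicity is special to the Lorentz group. Readers who want only the main idea can read Theorem~\ref{thm:main}, Example~\ref{ex:two} and Section~\ref{sec:examples}.

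\textbf{Related work.}
Linear invariants of the signature under the general linear group, rotations and permutations were described by \citet{diehl}. The spanning set for the Lorentz group comes from classical invariant theory \citep[Theorem 5.3.3]{gw}, as used by \citet{source}.

The Euclidean counterpart of our limit is the recovery of length from normalized norms of the signature levels. It was proved for unit-speed $C^1$ paths by \citet{hl} and \citet{lx}, and for a large class of planar paths of bounded variation by \citet{bg}. Recovering length and the arc-length parameter is also the subject of recent preprints \citep{medwed,vectormeasure}. \citet{cln} showed that the normalized norms are supermultiplicative. These results concern norms, which are not Lorentz invariant. We know of no earlier statement that normalized signature invariants are monotone from each level to the next. Our system \eqref{eq:dev} is the hyperbolic development of \citet{hl} with the Euclidean form replaced by the Minkowski form.

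The closest earlier mathematics is the spectral theory of strings and canonical systems \citep{kk,debranges}. For $d=2$ a causal path is a Krein string, and our generating function is the Hill discriminant of its even periodic extension. For $d=3$ the velocity can be read as the Hamiltonian $H$ of a canonical system, and the Krein--de Branges type $\int\sqrt{\det H}$ is then the proper time. So in these two dimensions the location and density of the zeros belong to classical theory. The realization step in Theorem~\ref{thm:range} is an inverse problem of the kind solved by \citet{stieltjes}, and we use his continued fractions. Real-rooted functions with critical values of modulus at least one go back to \citet{mo}; see \citet{ey}. Our results hold in every dimension, and to our knowledge the monotonicity is new even for $d=2$.

Two tools in the proof are borrowed. The invariance of the forward tube under inversion is standard \citep[Chapter X]{fk}, and our use of it is an elementary instance of the semigroups of \citet{olshanski}. Varying one critical value at a time is a known method for extremal problems about polynomials \citep{el,br}.

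\section{Definitions}\label{sec:defs}

Fix $d\ge2$. The Minkowski product on $\R^d$ is $\ip uv=u_0v_0-u_1v_1-\cdots-u_{d-1}v_{d-1}$. We denote its matrix by $\eta$ and extend the product bilinearly to $\C^d$. The future cone is $\cone=\{u\in\R^d:u_0\ge0,\ \ip uu\ge0\}$. For $u\in\cone$ we write $\|u\|=\sqrt{\ip uu}$. The reverse Cauchy--Schwarz inequality reads
\begin{equation}\label{eq:rcs}
\ip uv\ge\|u\|\,\|v\|\qquad(u,v\in\cone).
\end{equation}

\begin{definition}[Causal paths and proper time]
A \emph{causal path} is a Lipschitz map $x:[0,T]\to\R^d$ with $\dot x(t)\in\cone$ for almost every $t$. Its \emph{proper time} is
\[
\tau(x)=\int_0^T\|\dot x(t)\|\,dt .
\]
The path is \emph{straight} if its image lies in a line. It is a \emph{null polygon} if it has finitely many linear pieces and each edge $u$ satisfies $\ip uu=0$.
\end{definition}

The Lipschitz condition loses no generality. Any continuous curve with increments in $\cone$ becomes Lipschitz when parameterized by its coordinate $x_0$, and all the quantities below are independent of the parameterization.

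\begin{definition}[Signature]
Let $\Delta_m=\{0<t_1<\cdots<t_m<T\}$. Level $m$ of the signature of $x$ is the tensor
\[
S_m(x)=\int_{\Delta_m}\dot x(t_1)\otimes\cdots\otimes\dot x(t_m)\,dt_1\cdots dt_m .
\]
\end{definition}

\begin{definition}[Contraction along a pairing]
A \emph{pairing} $\sigma$ is a partition of $\{1,\dots,2k\}$ into pairs. Contracting $S_{2k}(x)$ with the corresponding index permutation of the isotropic tensor $\eta^{\otimes k}$ gives
\[
I_\sigma(x)=\int_{\Delta_{2k}}\prod_{\{i,j\}\in\sigma}\ip{\dot x(t_i)}{\dot x(t_j)}\,dt_1\cdots dt_{2k}.
\]
\end{definition}

These contractions span the $O(1,d-1)$-invariant linear functionals on level $2k$, and odd levels have no nonzero ones. By \eqref{eq:rcs} they are nonnegative on causal paths.

\begin{definition}[Signature clocks]
Write $I_k$ for $I_\sigma$ when $\sigma=\{\{1,2\},\{3,4\},\dots,\{2k-1,2k\}\}$, and put $I_0=1$. The \emph{$k$-th clock}, for $k\ge1$, and the \emph{generating function} of $x$ are
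\begin{equation}\label{eq:clock}
\tau_k(x)=\big((2k)!\,I_k(x)\big)^{1/(2k)},\qquad P_x(z)=\sum_{k\ge0}I_k(x)\,z^k .
\end{equation}
For any power series $P$ with nonnegative coefficients, we write $I_k(P)$ for the coefficients and define $\tau_k(P)$ by the same formula.
\end{definition}

A straight path has $\tau_k=\tau$ for all $k$, so $P_x(z)=\cosh(\tau\sqrt z)$. On the negative axis this function oscillates between $-1$ and $1$. The next definition asks for oscillations at least as large.

\begin{definition}[Discriminants]
The class $\D$ consists of the products
\[
P(z)=\prod_{j=1}^N\Big(1+\frac z{\zeta_j}\Big),\qquad N\in\{0,1,2,\dots,\infty\},\quad0<\zeta_1<\zeta_2<\cdots,\quad\sum_j\frac1{\zeta_j}<\infty,
\]
such that the maximum of $|P|$ between any two consecutive zeros is at least $1$. For finite $N$, we write $\D_N$ for the members of degree $N$.
\end{definition}

\section{Lorentz-invariant clocks}\label{sec:results}

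Since $2I_1(x)=\|x(T)-x(0)\|^2$, the first clock shows the time that passes for an inertial observer between the endpoints. The twin paradox is the inequality $\tau_1\ge\tau$. Our main theorem says that the other clocks fill this gap in order.

\begin{theorem}\label{thm:main}
Every causal path $x$ satisfies
\[
\|x(T)-x(0)\|=\tau_1\ge\tau_2\ge\tau_3\ge\cdots\qquad\text{and}\qquad\lim_{k\to\infty}\tau_k=\tau .
\]
More precisely, whenever $\tau_{k+1}>0$,
\begin{equation}\label{eq:gap}
\log\frac{\tau_k}{\tau_{k+1}}\ \ge\ \frac{I_{k+1}}{I_1^{\,k+1}}\,\log\frac{\tau_1}{\tau_2}\ \ge\ 0 .
\end{equation}
If $\tau_k=\tau_{k+1}>0$ for a single $k$, then $x$ is straight.
\end{theorem}

We prove the theorem in Appendix~\ref{app:main}. The first inequality of the chain can be seen directly.

\begin{example}\label{ex:two}
Let $x(0)=0$ and $x(T)=v$. Integrating out $t_1$, $t_2$ and $t_4$ gives
\begin{equation}\label{eq:I2}
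24\,I_2=12\int_0^T\ip xx\ip{\dot x}{v-x}\,dt=12\int_0^T\ip xx\ip{\dot x}v\,dt-3\ip vv^2 .
\end{equation}
Suppose $\tau_1>0$. In the rest frame of $v$ we can write $x(t)=(t,y(t))$ with $0\le t\le\tau_1$, and \eqref{eq:I2} becomes
\begin{equation}\label{eq:tau2}
\tau_2^4=\tau_1^4-12\,\tau_1\int_0^{\tau_1}|y(t)|^2\,dt .
\end{equation}
So the second clock corrects the first by the mean square distance between the twins.
\end{example}

\begin{remark}
A continuous readout of finitely many levels can bound proper time only from above. Null polygons have $\tau=0$ and approximate every causal path (Proposition~\ref{prop:approx}). Hence a continuous function of $S_1,\dots,S_M$ that is at most $\tau$ on all causal paths is at most $0$ on all of them.
\end{remark}

For higher $k$ the proof does not use an identity like \eqref{eq:tau2}. It uses a constraint on the complex behavior of $P_x$, which turns out to be the only constraint.

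\begin{theorem}\label{thm:range}
For every $d\ge2$,
\[
\{P_x:\ x\text{ is a causal path in }\R^d\}=\D .
\]
In particular, for every causal path there is a causal path in one space dimension with the same clocks $\tau_1,\tau_2,\dots$ and the same proper time.
\end{theorem}

We prove this in Appendix~\ref{app:range}. Write the zeros of $P_x$ as $-\omega_j^2$ with $0<\omega_1<\omega_2<\cdots$. This attaches Lorentz-invariant frequencies to each worldline, and the next corollary, proved in Appendix~\ref{app:spectrum}, describes them.

\begin{cor}\label{cor:spectrum}
For every causal path, $I_k$ is the $k$-th elementary symmetric function of $\omega_1^{-2},\omega_2^{-2},\dots$, and
\[
\#\{j:\omega_j\le R\}=\frac{\tau}{\pi}R+o(R)\qquad(R\to\infty).
\]
\end{cor}

Theorems~\ref{thm:main} and~\ref{thm:range} together give a statement that does not mention paths.

\begin{cor}\label{cor:maclaurin}
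If $P=\sum_kI_kz^k\in\D$, then $\big((2k)!\,I_k\big)^{1/k}$ is nonincreasing in $k$.
\end{cor}

Without the condition on critical values, Maclaurin's inequalities \citep{hlp} give this with $k!$ in place of $(2k)!$. The corollary is sharp, since the sequence is constant for $\cosh\sqrt z$.

When the acceleration is square integrable, we can also say how fast the clocks converge.

\begin{theorem}\label{thm:rate}
Let $x:[0,\tau]\to\R^d$ be a causal path with $\tau>0$ and $\|\dot x\|=1$. Suppose that $\dot x$ is absolutely continuous and that $\En=-\int_0^\tau\ip{\ddot x}{\ddot x}\,ds$ is finite. Then
\[
\tau_k=\tau+\frac{\tau^2\En}{8k^2}+o(k^{-2}).
\]
\end{theorem}

Up to a physical constant, $\En$ is the integral over proper time of the power radiated by a charge according to Larmor's formula. We prove the theorem in Appendix~\ref{app:rate}.

\section{Generalizations to other contractions and groups}\label{sec:general}

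The consecutive pairing is one of $(2k-1)!!$ pairings at level $2k$. Whether another choice measures proper time depends on a single statistic. The \emph{cutwidth} of a pairing is
\[
\cw(\sigma)=\max_m\#\big\{\{i,j\}\in\sigma:\ i\le m<j\big\}.
\]

\begin{theorem}\label{thm:pairings}
For each $k$, let $\sigma_k$ be a pairing of $\{1,\dots,2k\}$. Then $\big((2k)!\,I_{\sigma_k}(x)\big)^{1/(2k)}\ge\tau(x)$ for every causal path $x$. These bounds converge to $\tau(x)$ for every causal path if and only if $\cw(\sigma_k)=o(k)$.
\end{theorem}

We prove this in Appendix~\ref{app:pairings}. The consecutive pairing has cutwidth $1$. The $k$-contraction $\iota_k^G$ of \citet{source} pairs $i$ with $i+k$ and has cutwidth $k$, so applying it directly to $S_{2k}(x)$ does not recover proper time in general.

The quantities $I_k$ are also defined for the other groups considered by \citet{source}, but the hierarchy fails for them. Identity \eqref{eq:I2} holds for any symmetric bilinear form. For $O(s,d-s)$ with $s\ge2$, which includes $O(d)$, choose orthogonal vectors $e,f$ with $\ip ee=\ip ff=1$. Let $x(t)=te+y(t)f$ with $y(0)=y(1)=0$. Then $\tau_1=1$ and $\tau_2^4=1+12\int_0^1y^2\,dt$, so $\tau_2>\tau_1$ for arbitrarily small perturbations of a segment. For $Sp(d)$, the quantity $I_1$ changes sign when the order of the increments is reversed, so even $\tau_1$ need not be real.

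\section{Worked Examples}\label{sec:examples}

We illustrate the results on three standard worldlines, for which closed formulas are available.

\textbf{The traveling twin.}
Take two inertial legs, each of proper duration $\tau/2$, whose unit velocities have product $\gamma\ge1$. The integrand of $I_k$ is $\gamma$ when the first leg contains an odd number of the times $t_i$, and it is $1$ otherwise. Each case fills half of the simplex. Therefore $\tau_k^{2k}=\tau^{2k}(1+\gamma)/2$, that is,
\[
\tau_k=\tau\,(\tau_1/\tau)^{1/k}.
\]
For $\gamma>1$ the corner slows the convergence to order $1/k$. The critical values of $P_x$ alternate between $-\gamma$ and $1$.

\textbf{Uniform acceleration.}
Let $\dot x(s)=(\cosh as,\sinh as)$ for $0\le s\le\tau$. System \eqref{eq:dev} has constant coefficients in the comoving frame, and solving it gives
\[
P_x(z)=1+z\,\frac{\cosh\big(\tau\sqrt{z+a^2}\big)-1}{z+a^2}.
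\]
Here $\En=a^2\tau$, so $\tau_k=\tau+a^2\tau^3/(8k^2)+o(k^{-2})$.

\textbf{The light clock.}
Let $e_\pm=(1,\pm1)$, and repeat the three edges $e_+/2,\ e_-,\ e_+/2$ a total of $n$ times. This is a photon bouncing between two mirrors for a time $N=2n$. In the notation of Appendix~\ref{app:range}, one period has a transfer matrix with both diagonal entries equal to $1+z/2$. Its $n$-th power has both diagonal entries equal to $\mathsf T_n(1+z/2)$, where $\mathsf T_n$ is the Chebyshev polynomial. Hence
\[
P_x(z)=\mathsf T_N(1+z/2),\qquad\tau_k^{2k}=N^2(N^2-1^2)\cdots\big(N^2-(k-1)^2\big).
\]
The clocks decrease from $N$ and reach $\tau=0$ at $k=N+1$. Chebyshev polynomials are the extremal case in the proof of Theorem~\ref{thm:main}.

\section{Discussion}

One fixed Lorentz-invariant contraction per level turns the signature of a causal path into a decreasing sequence of upper bounds on its proper time, and the possible sequences are exactly those given by $\D$. The signature itself is equivariant under all linear maps. The inequalities come from causality, so a model that imposes only equivariance need not satisfy them. They give necessary conditions for a predicted signature to come from a physical worldline. We have not tested whether enforcing them helps in training.

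We have characterized the range of one contraction at each level. The joint range of all the contractions $I_\sigma$ remains open.

\appendix

\section{Basic properties of causal paths and discriminants}\label{app:basic}

We collect three standard facts and include their short proofs.

\begin{proposition}\label{prop:dev}
For a causal path $x$, the function $P_x$ is entire of order at most $1/2$. Moreover $P_x(z)=\Psi(T)$, where $(\Psi,W):[0,T]\to\C\times\C^d$ solves
\begin{equation}\label{eq:dev}
\dot\Psi=z\ip{\dot x}W,\qquad\dot W=\Psi\,\dot x,\qquad\Psi(0)=1,\quad W(0)=0 .
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:approx}
Suppose that causal paths $x_n$ on $[0,T]$ have a common Lipschitz constant and converge uniformly to $x$. Then $x$ is causal, $S_m(x_n)\to S_m(x)$ for each $m$, and $P_{x_n}\to P_x$ locally uniformly. Every causal path is such a limit of null polygons.
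\end{proposition}

\begin{proposition}\label{prop:class}
Let $P$ be a nonconstant real entire function of order less than $1$ with $P(0)=1$. If
\begin{equation}\label{eq:preimage}
\{z\in\C:P(z)\in[-1,1]\}\subset(-\infty,0],
\end{equation}
then $P\in\D$. Conversely, every $P\in\D_N$ with $1\le N<\infty$ satisfies \eqref{eq:preimage}.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:dev}]
If $L$ is the Euclidean length of $x$, then $0\le I_k\le L^{2k}/(2k)!$, which gives the first claim. System \eqref{eq:dev} implies
\[
\Psi(t)=1+z\int_{0<r<s<t}\Psi(r)\ip{\dot x(r)}{\dot x(s)}\,dr\,ds ,
\]
and iterating this equation gives the series in \eqref{eq:clock}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
The increments of $x$ lie in the closed convex cone $\cone$, so $x$ is causal. The functions $\dot x_n(t_1)\otimes\cdots\otimes\dot x_n(t_m)$ are uniformly bounded, and their integrals over every box converge to the corresponding integral for $x$. Approximating $\Delta_m$ by finite unions of boxes gives $S_m(x_n)\to S_m(x)$. The bound $I_k\le L^{2k}/(2k)!$ holds with a common $L$, so $P_{x_n}\to P_x$ locally uniformly.

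For the last claim, cut $[0,T]$ into $n$ equal intervals. Write the increment on one of them as $(v_0,re)$, with $e\in\R^{d-1}$ a unit vector and $0\le r\le v_0$. It is the sum of $\frac12(v_0+r)(1,e)$ and $\frac12(v_0-r)(1,-e)$. Traverse each of these null vectors in half of the interval. The resulting polygons have a common Lipschitz constant and agree with $x$ at the cut points.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:class}]
Assume \eqref{eq:preimage}. The zeros of $P$ are negative, and Hadamard's factorization theorem gives the product form. Suppose that $P(z_0)\in(-1,1)$ and that $P-P(z_0)$ vanishes to order $m\ge2$ at $z_0$, which is necessarily real. For small real $\varepsilon\neq0$ of a suitable sign, the equation $P=P(z_0)+\varepsilon$ has $m$ distinct solutions near $z_0$, at most one of them real. This contradicts \eqref{eq:preimage}. So $P$ has no critical value in $(-1,1)$. Hence its zeros are simple, and $|P|$ reaches $1$ between consecutive zeros.

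Conversely, let $P\in\D_N$. By Rolle's theorem it has $N-1$ simple critical points $-c_1>\cdots>-c_{N-1}$, one between each pair of consecutive zeros, and $(-1)^iP(-c_i)\ge1$. They cut $(-\infty,0]$ into $N$ closed intervals, on each of which $P$ is monotone and takes all values in $[-1,1]$. This accounts for all $N$ solutions of $P=c$ when $|c|<1$. The cases $c=\pm1$ follow by continuity of roots.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

There are three ingredients. The first places the generating function of a null polygon in $\D$. The second is an inequality for polynomials in $\D$. The third identifies the limit. The lemmas are proved after the theorem.

\begin{lemma}\label{lem:tube}
If $x$ is a null polygon, then either $P_x\equiv1$ or $P_x$ is a nonconstant polynomial satisfying \eqref{eq:preimage}.
\end{lemma}

\begin{lemma}\label{lem:ineq}
If $P\in\D_N$ and $1\le k<N<\infty$, then the numbers $I_j(P)$ and $\tau_j(P)$ satisfy \eqref{eq:gap}.
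\end{lemma}

\begin{lemma}\label{lem:bounds}
For every causal path $x$ and every $\varepsilon>0$ there is $K\ge1$ such that, for all $k$ and all pairings $\sigma$ of $\{1,\dots,2k\}$,
\[
\tau^{2k}\le(2k)!\,I_\sigma(x)\le K^{\cw(\sigma)}(\tau+\varepsilon)^{2k}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:bounds} with $\cw(\sigma)=1$ gives $\tau_k\to\tau$.

If $\tau_{k+1}(x)=0$, then $\tau_k\ge\tau_{k+1}$ trivially. Otherwise, take null polygons $x_n\to x$ as in Proposition~\ref{prop:approx}. For large $n$ we have $I_{k+1}(x_n)>0$, so Lemma~\ref{lem:tube} and Proposition~\ref{prop:class} give $P_{x_n}\in\D_{N_n}$ with $N_n>k$. By Lemma~\ref{lem:ineq}, $\tau_1(x_n)\ge\cdots\ge\tau_{k+1}(x_n)$ and \eqref{eq:gap} holds for $x_n$. All these clocks have positive limits, so \eqref{eq:gap} holds for $x$.

Finally, if $\tau_k=\tau_{k+1}>0$, then \eqref{eq:gap} forces $\tau_1=\tau_2$. By \eqref{eq:tau2}, the path is straight.
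\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tube}]
\emph{Step 1: the forward tube.} Let $\Omega=\{a+ib:\ a\in\R^d,\ b\in\operatorname{int}\cone\}$. We recall why
\begin{equation}\label{eq:tubefacts}
\ip mm\notin[0,\infty)\quad\text{and}\quad m^*:=-\frac m{\ip mm}\in\Omega\qquad\text{for all }m\in\Omega .
\end{equation}
For $m=a+ib$ we have $\ip mm=\ip aa-\ip bb+2i\ip ab$. If this is real, then $a$ is orthogonal to the timelike vector $b$, so $\ip aa\le0$ and $\ip mm<0$. Next, expanding both sides shows that
\[
\ip{m^*-\overline{m^*}}{m^*-\overline{m^*}}=\frac{\ip{m-\overline m}{m-\overline m}}{|\ip mm|^2}.
\]
Thus $\ip{\operatorname{Im}m^*}{\operatorname{Im}m^*}=\ip bb/|\ip mm|^2>0$, and $\operatorname{Im}m^*$ lies in the interior of $\cone$ or of $-\cone$. Since $\Omega$ is connected and $(i,0,\dots,0)$ is fixed by $m\mapsto m^*$, it lies in the interior of $\cone$.

\emph{Step 2: one edge.} Along a null edge $u$, the quantity $\ip uW$ is constant in \eqref{eq:dev}. So the edge acts by
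\begin{equation}\label{eq:edge}
\Psi\mapsto\Psi+z\ip uW,\qquad W\mapsto W+\Psi u+\tfrac z2\ip uW\,u .
\end{equation}
In particular $P_x$ is a polynomial. Now fix $z\notin(-\infty,0]$ and write $z=-\lambda^2$ with $\operatorname{Im}\lambda>0$. Put
\[
\alpha=1+\Psi,\qquad\beta=1-\Psi,\qquad w=\lambda W,\qquad h=\lambda u/2 .
\]
Using $\ip hh=0$, one checks that \eqref{eq:edge} is the composition $\Phi^-_h\circ\Phi^+_h$ of the maps
\[
\Phi_h^+(\alpha,\beta,w)=(\alpha,\ \beta+2\ip hw,\ w+\alpha h),\qquad
\Phi_h^-(\alpha,\beta,w)=(\alpha-2\ip hw,\ \beta,\ w-\beta h),
\]
and that both maps preserve $\alpha\beta-\ip ww$.

Call a triple with $\alpha\beta=\ip ww$ \emph{good} if $\alpha\ne0$ and $w/\alpha\in\Omega$. By \eqref{eq:tubefacts}, this is equivalent to $\beta\ne0$ and $-w/\beta\in\Omega$. Indeed, if $m=w/\alpha\in\Omega$, then $\beta=\alpha\ip mm\neq0$ and $-w/\beta=m^*$, and the converse is symmetric. The map $\Phi_h^+$ adds $h$ to $w/\alpha$, and $\Phi_h^-$ adds $h$ to $-w/\beta$. Since $\operatorname{Im}h\in\cone$, we have $\Omega+h\subset\Omega$. So both maps send good triples to good triples.

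\emph{Step 3: the whole polygon.} Delete zero edges and merge consecutive parallel ones. If at most one edge remains, then $P_x\equiv1$. Otherwise the first two edges $u_1,u_2$ are not parallel, so $u_1+u_2\in\operatorname{int}\cone$. Let $h_j=\lambda u_j/2$. The initial triple $(2,0,0)$ becomes $(2,0,2h_1)$ after the first edge. Applying $\Phi^+_{h_2}$ gives $\alpha=2$ and $w/\alpha=h_1+h_2\in\Omega$, so this triple is good. By Step 2 the final triple is good. Hence $\Psi(T)\ne-1$, and by \eqref{eq:tubefacts},
\[
\frac{1-\Psi(T)}{1+\Psi(T)}=\frac\beta\alpha=\ip{w/\alpha}{w/\alpha}\notin[0,\infty).
\]
This says that $P_x(z)=\Psi(T)\notin[-1,1]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ineq}]
\emph{Step 1: an extremal problem.} For $Q\in\D_N$, the coefficients $I_1,\dots,I_N$ are the elementary symmetric functions of $N$ positive numbers. Therefore
\begin{equation}\label{eq:crude}
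0<I_j\le I_1^{\,j}/j!\qquad(1\le j\le N).
\end{equation}
Let $\kappa=I_{k+1}(P)/I_1(P)^{k+1}$, so that $0<\kappa\le1/2$. Define
\[
F(Q)=\log\frac{\tau_k(Q)}{\tau_{k+1}(Q)}-\kappa\log\frac{\tau_1(Q)}{\tau_2(Q)} .
\]
It suffices to prove $F(P)\ge0$. This is the first inequality in \eqref{eq:gap}, and for $k=1$ it reads $(1-\kappa)\log(\tau_1/\tau_2)\ge0$, which gives the second. Consider
\[
\mathcal K=\{Q\in\D_N:\ I_1(Q)=I_1(P),\ \ I_j(Q)\ge I_j(P)\text{ for }2\le j\le N\}.
\]
This set contains $P$ and is bounded by \eqref{eq:crude}. A limit of its members has degree $N$ and satisfies \eqref{eq:preimage} by continuity of roots, so $\mathcal K$ is closed by Proposition~\ref{prop:class}. Let $Q$ minimize $F$ on $\mathcal K$. We will show that $F(Q)\ge0$.

\emph{Step 2: moving one critical value.} Let $-c_1,\dots,-c_{N-1}$ be the critical points of $Q$. They are simple and are local maxima of $|Q|$, so $QQ''<0$ at each of them. Define the polynomials
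\[
R_j(z)=\frac{z\,Q'(z)}{z+c_j}\qquad(1\le j\le N-1).
\]
For small $s_1,\dots,s_{N-1}$, the polynomial $Q-\sum_js_jR_j$ has degree $N$, constant term $1$ and $N$ simple negative zeros. Its critical values depend smoothly on the $s_j$. At the origin, the derivative of the $l$-th critical value with respect to $s_j$ is $-R_j(-c_l)$. This is zero for $l\ne j$. For $l=j$ it equals $c_jQ''(-c_j)$, which has the opposite sign to $Q(-c_j)$.

Suppose that $|Q(-c_i)|>1$ for some $i$. The Jacobian above is diagonal and invertible, so the inverse function theorem gives a smooth curve $Q_s=Q-sR_i+o(s)$ in this family along which all critical values except the $i$-th are constant. For small $s$ we have $Q_s\in\D_N$.

\emph{Step 3: the effect on the clocks.} Write $Q'=\sum_jp_jz^j$ and $Q'/(z+c_i)=\sum_jq_jz^j$. Then
\[
p_{j-1}=jI_j(Q),\qquad p_j=c_iq_j+q_{j-1},\qquad q_0,\dots,q_{N-2}>0,\qquad q_{-1}=q_{N-1}=0 .
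\]
At $s=0$ the derivative of $I_j(Q_s)$ is $-q_{j-1}$, so the derivative of $\log\tau_j(Q_s)$ is $-q_{j-1}/(2p_{j-1})$. Hence, for $1\le j<N$,
\begin{equation}\label{eq:deriv}
\frac d{ds}\Big|_{s=0}\log\frac{\tau_j(Q_s)}{\tau_{j+1}(Q_s)}=-\frac{\rho_j}2,\qquad
\rho_j:=\frac{q_{j-1}}{p_{j-1}}-\frac{q_j}{p_j}=\frac{q_{j-1}^2-q_{j-2}\,q_j}{p_{j-1}\,p_j}.
\end{equation}
The polynomial $\sum_jq_jz^j$ has only real zeros. Newton's inequalities \citep[Section 2.22]{hlp} imply that $j!\,q_j$ is log-concave, that is, $q_{j-2}\,q_j\le\frac{j-1}j\,q_{j-1}^2$. Therefore
\begin{equation}\label{eq:rho}
\rho_j\ge\frac{q_{j-1}^2}{j\,p_{j-1}\,p_j}>0,\qquad\rho_1=\frac{q_0^2}{p_0\,p_1}.
\end{equation}
The same inequalities give $q_k/q_{k-1}\le q_1/q_0$, so
\[
\frac{p_k}{q_{k-1}}=1+c_i\frac{q_k}{q_{k-1}}\le1+c_i\frac{q_1}{q_0}=\frac{p_1}{q_0}.
\]
Thus $q_{k-1}/q_0\ge p_k/p_1$. Combining this with \eqref{eq:rho} and \eqref{eq:crude}, and writing $I_j=I_j(Q)$, we get
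\[
\frac{\rho_k}{\rho_1}\ \ge\ \frac{p_0\,p_k}{k\,p_1\,p_{k-1}}
\ =\ \frac{(k+1)\,I_1I_{k+1}}{2k^2\,I_2I_k}
\ \ge\ \frac{(k+1)!}{k^2}\,\frac{I_{k+1}}{I_1^{\,k+1}}\ >\ \kappa .
\]
The last step uses $Q\in\mathcal K$ and $(k+1)!>k^2$.

By \eqref{eq:deriv}, $F(Q_s)<F(Q)$ for small $s>0$. By \eqref{eq:deriv} and \eqref{eq:rho}, each ratio $\tau_j/\tau_1$ with $2\le j\le N$ is larger for $Q_s$ than for $Q$, and so is each $I_j/I_1^{\,j}$. A substitution $z\mapsto rz$ with $r>0$ preserves $\D_N$, these ratios and $F$. Choosing $r$ to restore the value of $I_1$ gives a member of $\mathcal K$ with a smaller value of $F$, which is a contradiction. So every critical value of $Q$ is $\pm1$.

\emph{Step 4: the Chebyshev case.} The polynomial $Q^2-1$ has a double zero at each critical point and a simple zero at $0$. Its one remaining zero $-b$ is negative by \eqref{eq:preimage}. Comparing leading coefficients gives $z(z+b)\,Q'^2=N^2(Q^2-1)$. Differentiating, we obtain
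\[
z(z+b)\,Q''+(z+b/2)\,Q'=N^2Q .
\]
The coefficient of $z^j$ gives $(2j+2)(2j+1)I_{j+1}=(4/b)(N^2-j^2)I_j$. With $g_l=-\log(1-l^2/N^2)$, it follows that
\[
\log\tau_j(Q)=\frac12\log\frac{4N^2}b-\frac1{2j}\sum_{l=0}^{j-1}g_l\qquad(1\le j\le N).
\]
The sequence $g_l$ is convex with $g_0=0$, so $g_k-g_l\ge(k-l)\,g_1$ for $l<k$. Therefore
\[
\log\frac{\tau_k(Q)}{\tau_{k+1}(Q)}=\frac1{2k(k+1)}\sum_{l=0}^{k-1}(g_k-g_l)\ \ge\ \frac{g_1}4=\log\frac{\tau_1(Q)}{\tau_2(Q)} .
\]
We conclude that $F(P)\ge F(Q)\ge(1-\kappa)\,g_1/4\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bounds}]
For integrable $f$ we have $(2k)!\int_{\Delta_{2k}}\prod_if(t_i)=(\int_0^Tf)^{2k}$. The lower bound follows from this identity and \eqref{eq:rcs}.

Let $\mathbb H=\{n\in\cone:\ip nn=1\}$. For $n\in\mathbb H$, let $|u|_n=(2\ip un^2-\ip uu)^{1/2}$ be the Euclidean norm in the rest frame of $n$. In that frame the Cauchy--Schwarz inequality gives $\ip uv\le|u|_n|v|_n$. For $u\in\cone$ we have $\inf_n|u|_n=\|u\|$. Indeed, \eqref{eq:rcs} gives $|u|_n\ge\|u\|$. If $\|u\|>0$, equality holds for $n=u/\|u\|$. If $u=u_0(1,e)$ is null, take $n=(\cosh r,e\sinh r)$ and let $r\to\infty$.

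Choose a dense sequence $n_1,n_2,\dots$ in $\mathbb H$. By dominated convergence, there is $M$ with
\[
\int_0^T\min_{i\le M}|\dot x(t)|_{n_i}\,dt\le\tau+\varepsilon/2 .
\]
The first minimizing index is a measurable function of $t$. It agrees with a step function with values in $\{1,\dots,M\}$ outside a set of arbitrarily small measure. Since $\dot x$ is bounded, we obtain a step function $n(t)$ such that $f(t)=|\dot x(t)|_{n(t)}$ satisfies $\int_0^Tf\le\tau+\varepsilon$.

Let $J$ be the number of jumps of $n(t)$, and let $\Lambda\ge1$ bound the ratio of any two of the norms $|\cdot|_{n_i}$ with $i\le M$. Then $\ip{\dot x(s)}{\dot x(t)}\le\Lambda f(s)f(t)$, and the factor $\Lambda$ can be dropped when no jump separates $s$ from $t$. At almost every point of $\Delta_{2k}$, each jump separates at most $\cw(\sigma)$ pairs. So the integrand of $I_\sigma$ is at most $\Lambda^{J\cw(\sigma)}\prod_if(t_i)$, and we may take $K=\Lambda^J$.
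\end{proof}

\section{Proof of Theorem~\ref{thm:range}}\label{app:range}

One inclusion follows from Lemma~\ref{lem:tube}. For the other, we realize polynomials first and then pass to a limit. Recall that $e_\pm=(1,\pm1)$, so $\ip{e_+}{e_-}=2$.

\begin{lemma}\label{lem:realize}
Let $P\in\D_N$ with $1\le N<\infty$. Then $P=P_x$ for a null polygon $x$ in $\R^2$ from $0$ to $e_++\frac12P'(0)\,e_-$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
The constant $1$ belongs to $\D$ and comes from a null segment. Let $x$ be causal with $P_x\not\equiv1$, and approximate it by null polygons $x_n$. Fix $c\in[-1,1]$. For large $n$, Lemma~\ref{lem:tube} shows that $P_{x_n}-c$ has no zero in $\C\setminus(-\infty,0]$. By Hurwitz's theorem the same is true of $P_x-c$. So $P_x\in\D$ by Propositions~\ref{prop:dev} and~\ref{prop:class}.

Conversely, let $P\in\D$. It suffices to realize $P$ in $\R^2\subset\R^d$, and by Lemma~\ref{lem:realize} we may assume that $P$ has infinitely many zeros. Let $P_n=\prod_{j\le n}(1+z/\zeta_j)$. On $[-\zeta_n,0]$ the omitted factors lie in $(0,1]$, so $|P_n|\ge|P|$ there. Hence $P_n\in\D_n$, and Lemma~\ref{lem:realize} gives polygons $x_n$ with $P_{x_n}=P_n$. The time coordinate of the endpoint of $x_n$ is $1+P_n'(0)/2\le1+P'(0)/2$. Parameterize each $x_n$ on $[0,1]$ proportionally to its time coordinate. These paths have a common Lipschitz constant, so a subsequence converges uniformly. By Proposition~\ref{prop:approx}, the limit $x$ is causal and $P_x=\lim P_n=P$.
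\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
\emph{Step 1: transfer matrices.} For a path with $\dot x=a\,e_++b\,e_-$ and $a,b\ge0$, let
\[
M=\begin{pmatrix}A&B\\C&D\end{pmatrix}\qquad\text{solve}\qquad
\dot M=\begin{pmatrix}0&a\\zb&0\end{pmatrix}M,\qquad M(0)=\begin{pmatrix}1&0\\0&1\end{pmatrix}.
\]
For $z\ne0$, differentiation shows that $\Psi=AD+BC$ and $W=AB\,e_++z^{-1}CD\,e_-$ solve \eqref{eq:dev}. So, viewing the entries of $M(T)$ as functions of $z$, we have $P_x=AD+BC$. Expanding at $z=0$ shows that $x(T)-x(0)=B(0)\,e_++C'(0)\,e_-$. The edges $a\,e_+$ and $b\,e_-$ multiply $M$ on the left by
\[
U(a)=\begin{pmatrix}1&a\\0&1\end{pmatrix}\qquad\text{and}\qquad L(b)=\begin{pmatrix}1&0\\zb&1\end{pmatrix}.
\]

\emph{Step 2: a matrix built from $P$.} Number the $N$ intervals of monotonicity of $P$ in $(-\infty,0]$ from right to left. The $j$-th contains one solution $-\mu_j$ of $P=1$ and one solution $-\nu_j$ of $P=-1$. These are all the solutions, counted with multiplicity, and
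\[
0=\mu_1<\nu_1\le\nu_2<\mu_2\le\mu_3<\nu_3\le\nu_4<\mu_4\le\cdots .
\]
Define
\begin{align*}
A&=\prod_{j\text{ odd}}\Big(1+\frac z{\nu_j}\Big),&
B&=\prod_{j\text{ even}}\Big(1+\frac z{\mu_j}\Big),\\
C&=\frac{P'(0)}2\,z\prod_{j\ge3\text{ odd}}\Big(1+\frac z{\mu_j}\Big),&
D&=\prod_{j\text{ even}}\Big(1+\frac z{\nu_j}\Big).
\end{align*}
Then $2AD=P+1$ and $2BC=P-1$. So the matrix $M$ with these entries has determinant $1$ and satisfies $AD+BC=P$, $B(0)=1$ and $C'(0)=P'(0)/2$. It remains to write $M$ as a product of matrices $U(a)$ and $L(b)$ with $a,b\ge0$.

\emph{Step 3: the continued fraction of Stieltjes.} Let $n=\lceil N/2\rceil$. The polynomials $A$ and $C$ have degree $n$ and positive leading coefficients, $A(0)=1$, and their zeros strictly interlace, the rightmost being the zero of $C$ at $0$. Interlacing implies that $A/C$ is a constant $a_n>0$ plus a sum of simple fractions with positive residues. Hence $\tilde A=A-a_nC$ has degree $n-1$ and positive leading coefficient, satisfies $\tilde A(0)=1$, and has one zero strictly between each pair of consecutive zeros of $C$.

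In the same way, $C/(z\tilde A)$ is a constant $b_n>0$ plus a sum of $n-1$ simple fractions with positive residues. Put $\tilde C=C-b_nz\tilde A$, so that $(A,C)^\top=U(a_n)L(b_n)(\tilde A,\tilde C)^\top$. If $n=1$, then $(\tilde A,\tilde C)=(1,0)$. If $n>1$, then $\tilde C$ has degree $n-1$ and positive leading coefficient, and it vanishes at $0$ and once strictly between each pair of consecutive zeros of $\tilde A$. So $(\tilde A,\tilde C)$ has the properties of $(A,C)$ with $n-1$ in place of $n$. By induction, $(A,C)^\top$ is the first column of
\[
M_1=U(a_n)L(b_n)\cdots U(a_1)L(b_1),\qquad a_j,b_j>0 .
\]

The polynomial matrix $M_1^{-1}M$ has first column $(1,0)^\top$ and determinant $1$, so it equals $U(a_0)$ for a polynomial $a_0$. Thus $B=a_0A+B_1$, where $B_1$ is the upper right entry of $M_1$. We have $\deg B_1\le n-1$, because $L(b_1)$ fixes $(0,1)^\top$. Since $\deg B\le n=\deg A$, the polynomial $a_0$ is constant, and comparing coefficients of $z^n$ gives $a_0\ge0$. The required polygon has the edges $a_0e_+,\ b_1e_-,\ a_1e_+,\ \dots,\ b_ne_-,\ a_ne_+$.
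\end{proof}

\section{Proof of Corollary~\ref{cor:spectrum}}\label{app:spectrum}

We use the Tauberian theorem of Valiron and Titchmarsh \citep[Chapter 4]{boas} in the following form. Let $P$ be entire of order less than $1$, with $P(0)=1$ and only negative zeros, and let $n(r)$ count its zeros in $[-r,0]$. If $\log P(r)\sim c\sqrt r$ as $r\to+\infty$, with $c>0$, then $n(r)\sim(c/\pi)\sqrt r$.

\begin{proof}[Proof of Corollary~\ref{cor:spectrum}]
By Theorem~\ref{thm:range}, $P_x(z)=\prod_j(1+z/\omega_j^2)$, which gives the first claim. For $r>0$, Lemma~\ref{lem:bounds} gives
\[
\cosh(\tau\sqrt r)\le P_x(r)\le K\cosh\big((\tau+\varepsilon)\sqrt r\big).
\]
So $\log P_x(r)=\tau\sqrt r+o(\sqrt r)$. If $\tau>0$, apply the Tauberian theorem with $r=R^2$. If $\tau=0$, use $n(r)\log2\le\log P_x(r)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\begin{proof}
Rescaling $x$ by $1/\tau$ replaces $\tau_k$ by $\tau_k/\tau$ and $\En$ by $\tau\En$, so we may assume $\tau=1$. The velocity $\dot x$ is a curve in the hyperbolic space $\mathbb H$, with speed $a=\sqrt{-\ip{\ddot x}{\ddot x}}$. Let $\delta(s,t)$ be the hyperbolic distance from $\dot x(s)$ to $\dot x(t)$. Then, for $s<t$,
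\begin{equation}\label{eq:delta}
\ip{\dot x(s)}{\dot x(t)}=\cosh\delta(s,t),\qquad\delta(s,t)^2\le(t-s)\int_s^ta^2 .
\end{equation}

Let $t_1<\cdots<t_{2k}$ be the order statistics of $2k$ independent uniform points in $[0,1]$. Put $h_i=t_{2i}-t_{2i-1}$, $\delta_i=\delta(t_{2i-1},t_{2i})$ and $Z=\frac12\sum_i\delta_i^2$. Then
\[
\tau_k^{2k}=\E\prod_{i=1}^k\cosh\delta_i,\qquad1+Z\le\prod_{i=1}^k\cosh\delta_i\le e^Z .
\]
By \eqref{eq:delta}, $Z\le\frac12\En\max_ih_i$, so $Z$ is bounded uniformly in $k$. Also $\E\max_ih_i^2\le(\sum_i\E h_i^4)^{1/2}=O(k^{-3/2})$. Therefore
\begin{equation}\label{eq:expand}
\tau_k^{2k}=1+\E Z+O(k^{-3/2}).
\end{equation}

The pair $(t_{j+1},t_{j+2})$ has density $2k(2k-1)\binom{2k-2}js^j(1-t)^{2k-2-j}$ on $s<t$. Summing over even $j$ gives
\begin{equation}\label{eq:EZ}
2\,\E Z=k(2k-1)\int_{0<s<t<1}\delta(s,t)^2\Big[(1-t+s)^{2k-2}+(1-t-s)^{2k-2}\Big]\,ds\,dt .
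\end{equation}
For an interval $J\subset[0,1]$, let
\[
G_J(h)=h^{-2}\int_{\{s\,:\,s,\,s+h\in J\}}\delta(s,s+h)^2\,ds .
\]
By \eqref{eq:delta}, $G_J(h)\le\int_Ja^2$. Since $\delta(s,s+h)/h\to a(s)$ almost everywhere, this bound and Fatou's lemma give $G_{[0,1]}(h)\to\En$ as $h\to0$.

The first term of \eqref{eq:EZ} is the integral of $G_{[0,1]}$ against the measure $k(2k-1)h^2(1-h)^{2k-2}\,dh$. This measure has mass $1/(2k+1)$, and after normalization it concentrates at $0$. So the first term is $(\En+o(1))/(2k+1)$.

For the second term, fix $0<\varepsilon<1/2$. Unless $s$ and $t$ both lie in $[0,\varepsilon]$ or both lie in $[1-\varepsilon,1]$, we have $|1-t-s|\le1-\varepsilon$, and the contribution is exponentially small in $k$. On the two remaining regions, use $|1-t-s|\le1-t+s$ and the bound on $G_J$. Their contribution is at most
\[
\frac1{2k+1}\Big(\int_0^\varepsilon a^2+\int_{1-\varepsilon}^1a^2\Big).
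\]
Since $\varepsilon$ is arbitrary, the second term is $o(1/k)$. Thus $\E Z=\En/(4k)+o(1/k)$, and taking the $2k$-th root in \eqref{eq:expand} gives the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:pairings}}\label{app:pairings}

\begin{proof}
Lemma~\ref{lem:bounds} gives the inequality, and it gives convergence when $\cw(\sigma_k)=o(k)$.

Suppose instead that, for some $\varepsilon>0$, we have $\cw(\sigma_k)\ge\varepsilon k$ for infinitely many $k$. Take the traveling twin of Section~\ref{sec:examples} with $\tau=1$ and $\gamma=16^{1/\varepsilon}$. Let $m$ attain the maximum in the definition of $\cw(\sigma_k)$, and consider the part of $\Delta_{2k}$ where exactly $m$ of the times lie in the first leg. It has volume $\binom{2k}m4^{-k}/(2k)!$, and the integrand of $I_{\sigma_k}$ equals $\gamma^{\cw(\sigma_k)}$ on it. The integrand is nonnegative elsewhere. So, for infinitely many $k$,
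\[
\big((2k)!\,I_{\sigma_k}(x)\big)^{1/(2k)}\ge\big(4^{-k}\,16^{k}\big)^{1/(2k)}=2>\tau(x). \qedhere
\]
\end{proof}

\end{document}
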